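# Belief propagation from a single vertex is optimal for sparse block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation on the sparse symmetric block model with two blocks and edge probabilities $a/n$ and $b/n$. In the known optimal algorithms for this model, belief propagation only refines the output of a separate global procedure. We show that no such procedure is needed. Declare one vertex of large degree to be $+$, set all other messages to zero, and run the standard iteration without modification. For all $a,b>0$ with $(a-b)^2>2(a+b)$, the beliefs after an explicit number of steps are asymptotically the true posterior marginals, and their signs label the largest possible fraction of vertices correctly. To prove this, we show that density evolution remains valid for a number of steps exceeding the typical distance in the graph.

## 1. Introduction

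### 1.1. Belief propagation and sparse block models

In the symmetric two-block model, $n$ vertices receive independent uniform labels $\pm$. Two vertices are joined with probability $a/n$ if their labels agree and $b/n$ otherwise. Write
$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \lambda=d\theta^2 .$$
Decelle, Krzakala, Moore and Zdeborová [4] predicted that the labels can be estimated better than by chance exactly when $\lambda>1$. They also predicted that belief propagation (BP), given nothing but the graph, computes the optimal estimate.

The first prediction was proved in [9, 10, 12]; see also [3]. Toward the second, Mossel, Neeman and Sly [11] gave an algorithm with optimal accuracy for large $\lambda$. The range of $\lambda$ was enlarged in [1], and Yu and Polyanskiy [16] covered all $\lambda>1$. This algorithm has two stages: a global method finds a nontrivial partition, and BP then improves it on neighborhoods that are trees. The recent algorithm of Hopkins, Hua, Mohanty, Rajaraman and Steurer [6] has the same form, with a randomized initialization built from a nonbacktracking eigenvector. The analysis of BP on its own was left open in [11].

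BP has been analyzed when a constant amount of information per vertex is available locally [7, 13], since a bounded number of steps is then enough. There are also results for a linearized, cycle-corrected variant [2], and for approximate message passing from a random start in a dense Gaussian model [8].

For BP on its own there are two obstacles. The first is time. A signal of order $1/n$ grows by a factor $\lambda$ per step, so it needs $\log_\lambda n$ steps to become visible. Since $\lambda<d$, the messages have gone around many cycles by then.

The second obstacle is calibration. The convergence theorem of [16] is about messages that are true conditional probabilities. Messages that grow out of an arbitrary perturbation are too confident, or not confident enough, and the theorem does not apply to them.

### 1.2. Our results

By symmetry, we may declare any one vertex to be $+$. We show that if this vertex has large degree, then the messages spreading from it are calibrated automatically, and the cycles do not disturb them. Informally, our result is the following.

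**Theorem 1.1.** *Suppose that $\lambda>1$. Start standard BP with all messages zero, except that one vertex of slowly growing degree is declared to be $+$. After $(1+o(1))\log_\lambda n$ steps, the beliefs are asymptotically the posterior marginals, and their signs have the optimal accuracy.*

There is no assumption that the degree or the signal is large. We also identify the distribution of the beliefs at every earlier step. Their overlap with the truth rises from $0$ to its optimal value in a window of bounded width.

Our start is deterministic and uses no knowledge of the labels, but it differs from the uniformly random start suggested in [4, 11]. We do not analyze that start. We also stop the iteration at a prescribed time, and make no claim about its behavior at much later times.

### 1.3. The three processes

The proof compares three processes.

- *BP on the graph* is the algorithm. Its messages depend on one another through the cycles.
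- The *self-avoiding recursion* imitates BP but never revisits a vertex. We use the true labels to replace its mean by a fixed drift. It cannot be computed from the graph, but it has exact conditional independence at every step.
- *Density evolution* describes reconstruction on a Galton–Watson tree when a fraction of order $n^{-1+o(1)}$ of the leaf labels is revealed.

We show that the second process follows the third, and that it nearly satisfies the BP equations. A deterministic stability estimate then forces the first process to follow the second.

Several ingredients have precedents. High-degree vertices are used to break the symmetry in [11, 12], and a linear statistic is propagated from such a vertex in [12]. Self-avoiding walks are central to [9, 12], and our recursion is a relative of Weitz's tree [15]. One step is the fluctuation averaging argument of random matrix theory [5]. The stability estimate rests on the spectral bounds of [3], and is close in spirit to the robustness results of [14].

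## 2. Definitions and main results

### 2.1. The block model and the algorithm

Fix $a,b>0$ with $\lambda>1$. Let $V=\{1,\dots,n\}$, and let $(\sigma_v)_{v\in V}$ be independent uniform signs. Given $\sigma$, the edge indicators $A_{uw}$ of the graph $G$ are independent, with means
$$p_{uw}=d(1+\theta\sigma_u\sigma_w)/n .$$
Put $f(h)=\operatorname{atanh}(\theta\tanh h)$.

**Definition 2.1 (Belief propagation).** Let $\mathcal I$ consist of the directed edges and the vertices of $G$. For $h=(h_i)_{i\in\mathcal I}$, define $H(h)=\frac{d\theta}{n}\sum_{w\in V}\tanh h_w$ and
$$\Phi(h)_{u\to v}=\sum_{w\sim u,\ w\ne v}f(h_{w\to u})-H(h),\qquad \Phi(h)_u=\sum_{w\sim u}f(h_{w\to u})-H(h).$$
Belief propagation is the iteration $h^{t+1}=\Phi(h^t)$. The *belief* at $v$ is $\tanh h^t_v$.

These are the equations of [4] with parallel updates. The term $H$ accounts for the non-edges.

Fix integers $K=K_n\to\infty$ and $L=L_n\to\infty$ with $K\le\sqrt{\log n}$ and $L=o(\log K)$.

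**Algorithm 1.**

1. Let $o$ be the first vertex of degree at least $K$, and let $k$ be its degree. Put $\varepsilon=k/(dn)$ and $t_*=\lfloor\log_\lambda(1/\varepsilon)\rfloor$.
2. Set $h^0_o=h^0_{o\to v}=+\infty$ for all $v\sim o$. Set all other entries of $h^0$ to zero.
3. Run BP for $T=t_*+L$ steps, and label each $v$ by $\operatorname{sgn}h^T_v$, where $\operatorname{sgn}0=+$.

The vertex $o$ exists with probability tending to one. The algorithm uses $O(n\log n)$ arithmetic operations.

### 2.2. Reconstruction on trees

Take a Galton–Watson tree with $\mathrm{Pois}(d)$ offspring and root $\rho$. Give the root a uniform label, and let each child copy its parent's label with probability $(1+\theta)/2$. The tree itself is always observed.

Let $X_t$ be the conditional mean of $\sigma_\rho$ given the labels at level $t$. Let $Y_t^\varepsilon$ be its conditional mean when each of those labels is revealed independently with probability $\varepsilon$. The backward martingale $X_t$ has a limit $X_\infty$, and we put
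$$p_T(a,b)=\tfrac12\,(1+\mathbb E|X_\infty|).$$
We use two known results.

**Theorem 2.2 ([11, Theorem 2.8], [10, Section 4]).** *For any estimator based on $G$, the fraction of correct labels, up to a global sign, is at most $p_T(a,b)+o(1)$ with probability tending to one. Moreover, for fixed $R$ and $v$, the conditional mean of $\sigma_v$ given $G$ and all labels at distance at least $R$ from $v$ has second moment $\mathbb EX_R^2+o(1)$.*

**Theorem 2.3 ([16, Theorem 1]).** *Flip each label at level $t$ independently with a fixed probability $\delta<1/2$. As $t\to\infty$, the conditional mean of $\sigma_\rho$ given these noisy labels converges in law to $X_\infty$.*

### 2.3. Our results

**Theorem 2.4 (Optimality).** *For all $a,b>0$ with $(a-b)^2>2(a+b)$, Algorithm 1 satisfies*
$$\frac1n\sum_v\big(\tanh h_v^T-\mathbb E[\sigma_o\sigma_v\mid G]\big)^2\to0
\qquad\text{and}\qquad
\frac1n\#\{v:\operatorname{sgn}h^T_v=\sigma_o\sigma_v\}\to p_T(a,b)$$
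*in probability.*

We deduce this from a description of the whole run.

**Theorem 2.5 (Density evolution).** *For every continuous $\varphi:[-1,1]\to\mathbb R$,*
$$\max_{t\le T}\Big|\frac1n\sum_v\varphi(\sigma_o\sigma_v\tanh h^t_v)-\mathbb E\,\varphi(\sigma_\rho Y_t^\varepsilon)\Big|\to0$$
*in probability. The expectation is taken over the tree model, with $\varepsilon=k/(dn)$ held fixed.*

Together with Lemma 3.3 below, this shows that the overlap $\frac1n\sum_v\sigma_o\sigma_v\tanh h_v^t$ tends to $0$ when $t_*-t\to\infty$. It tends to $\mathbb EX_\infty^2$ when $t-t_*\to\infty$ and $t\le T$.

### 2.4. Proof outline

Set
$$q_t=\varepsilon\lambda^t .$$
During the first steps, the vertices at distance $t$ from $o$ have belief about $\theta^t$. There are about $kd^{t-1}$ of them, and their labels sum to about $\sigma_ok\theta^td^{t-1}$. Hence the mean square of the beliefs and their correlation with the labels are both about $q_t$. This equality is the calibration we need, and it is the reason for taking $k$ large.

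Section 3 shows that these two moments determine the later course of density evolution. Section 4 constructs a sequence $\hat h^t$ that follows density evolution and solves the BP equations up to a root mean square error $n^{-c}q_t$. Section 5 shows that BP amplifies errors by essentially no more than $\lambda$ per step, which is also the growth rate of $q_t$. Section 6 combines these facts.

The letters $C,c$ denote positive constants depending only on $a,b$, and $\Lambda$ denotes a factor $(\log n)^C$. All three may change from line to line. We write a.a.s. for "with probability tending to one", and $\|\cdot\|$ for the Euclidean norm and its operator norm.

## 3. Density evolution near the trivial fixed point

Let $\vartheta=|\theta|^{1/2}<1$. For a finite signed measure $\nu$ on $[-\infty,\infty]$, define
$$m_j(\nu)=\int\tanh^jh\,\nu(\mathrm dh),\qquad [\nu]_i=\sum_{j\ge i}\vartheta^j|m_j(\nu)|\quad(i=1,2).$$
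For a pair $\nu=(\nu^+,\nu^-)$, we replace $|m_j(\nu)|$ by $\max_s|m_j(\nu^s)|$. The power series of $\operatorname{atanh}$ gives
$$\Big|\int f\,\mathrm d\nu\Big|\le[\nu]_1,\qquad \Big|\int f\,\mathrm d\nu-\theta m_1(\nu)\Big|\le[\nu]_2. \tag{3.1}$$

For $\beta\in\mathbb R$ and a finite positive measure $\nu$, let $P(\beta,\nu)$ be the law of
$$\beta+\sum_if(h_i)-d\int f\,\mathrm d\nu,$$
where $(h_i)$ is a Poisson process of intensity $d\cdot\nu$. This law has mean $\beta$ and variance at most $Cm_2(\nu)$.

**Lemma 3.1.** *Put $\Delta=\nu-\nu'$ and $\varrho=\min\{1,|\beta|+|\beta'|+(m_2(\nu)+m_2(\nu'))^{1/2}\}$. Uniformly in $j\ge1$,*
$$m_j(P(\beta,\nu))-m_j(P(\beta',\nu'))=d\theta^jm_j(\Delta)+1_{\{j=1\}}\Big(\beta-\beta'-d\int f\,\mathrm d\Delta\Big)+O\big(\varrho\,(|\beta-\beta'|+[\Delta]_2)\big).$$

*Proof.* For $x\in[0,1]$, let $Z$ be the hyperbolic tangent of a variable with law $P(\beta'+x(\beta-\beta'),\nu'+x\Delta)$. Then $\mathbb E|Z|\le C\varrho$. The function
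$$g(y)=\mathbb E\Big(\frac{Z+y}{1+Zy}\Big)^j$$
is analytic in the unit disc. By the addition formula for $\tanh$, differentiating the Poisson law gives
$$\frac{\mathrm d}{\mathrm dx}\mathbb EZ^j=(\beta-\beta')g'(0)+d\int\big[g(\theta\tanh h)-g(0)-g'(0)f(h)\big]\Delta(\mathrm dh).$$
Substituting $y^j$ for $g(y)$ produces the main terms.

For complex $|y|\le\vartheta$, the point $w=(Z+y)/(1+Zy)$ satisfies $|w|\le1$ and $|w-y|\le C|Z|$. Thus $|w^j-y^j|\le C|Z|/(1-\vartheta)$. By Cauchy's estimate, the $i$th Taylor coefficient of $g(y)-y^j$ is $O(\varrho\vartheta^{-i})$. The contribution of $g(y)-y^j$ to the bracket is therefore a power series in $\tanh h$ with no constant or linear term, and with $i$th coefficient $O(\varrho\vartheta^i)$. Integrating over $x$ completes the proof. ∎

For a pair $\nu$ and a sign $s$, define
$$\nu^{[s]}=\frac{1+s\theta}2\nu^++\frac{1-s\theta}2\nu^-,\qquad
\beta^s(\nu)=d\int f\,\mathrm d\nu^{[s]}-d\theta\,\frac{m_1(\nu^+)+m_1(\nu^-)}2 .$$
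The *density evolution* map is $(\mathcal T\nu)^s=P(\beta^s(\nu),\nu^{[s]})$. Note that $\beta^s$ is linear and that $|\beta^s(\nu)|\le C[\nu]_1$.

Let $\mathcal A$ be the linear map on pairs of moment sequences given by
$$m_1((\mathcal A\nu)^s)=s\lambda\,\frac{m_1(\nu^+)-m_1(\nu^-)}2,\qquad m_j((\mathcal A\nu)^s)=d\theta^jm_j(\nu^{[s]})\quad(j\ge2).$$
Then $[\mathcal A\nu]_1\le\lambda[\nu]_1$, and Lemma 3.1 gives
$$[\mathcal T\nu-\mathcal T\nu'-\mathcal A(\nu-\nu')]_1\le C\min\{1,([\nu]_1+[\nu']_1)^{1/2}\}\,[\nu-\nu']_1. \tag{3.2}$$

We iterate such bounds with the following lemma.

**Lemma 3.2.** *Let $D_t\ge0$ for $t_0\le t\le T$, with $D_{t_0}\le\eta q_{t_0}$. Suppose that whenever $D_t\le q_t$,*
$$D_{t+1}\le\lambda\big(1+C\min\{1,\sqrt{q_t}\}\big)D_t+\eta'q_{t+1}.$$
*There is a constant $C_1$ such that $D_t\le C_1^{L+1}(\eta+T\eta')q_t$ for all these $t$, provided that $C_1^{L+1}(\eta+T\eta')\le1$.*

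*Proof.* Since $q_t\le\lambda^{t-t_*}$, the product of the factors $1+C\min\{1,\sqrt{q_t}\}$ over $t\le T$ is at most $C_1^{L+1}$. Divide by $q_{t+1}$ and use induction. ∎

Let $\mu_t^s$ be the law of $\operatorname{atanh}Y_t^\varepsilon$ given $\sigma_\rho=s$. Then $\mu_0^\pm=(1-\varepsilon)\delta_0+\varepsilon\delta_{\pm\infty}$. By symmetry $m_1(\mu_t^+)+m_1(\mu_t^-)=0$, so Bayes' rule gives $\mu_{t+1}=\mathcal T\mu_t$.

**Lemma 3.3.** *We have $[\mu_t]_1\le Cq_t$ and $[\mu_t-\mathcal A^t\mu_0]_1\le Cq_t^{3/2}$. If $\varepsilon\to0$ and $q_t\to\infty$, then $\mathbb E(Y_t^\varepsilon-X_\infty)^2\to0$.*

*Proof.* Apply (3.2) with $\nu'=(\delta_0,\delta_0)$. Since $\sum_{i\le t}\sqrt{q_i}\le C\sqrt{q_t}$, induction gives $[\mu_t]_1\le2\lambda^t[\mu_0]_1$ for as long as $q_t$ is below a small constant. For larger $q_t$ the first bound is trivial. Summing the errors in (3.2) gives the second bound.

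In particular, $\mathbb E(Y_t^\varepsilon)^2=q_t+O(q_t^{3/2})$. So there is a time $t_1=t_*-O(1)$ at which $\mathbb E|Y_{t_1}^\varepsilon|\ge c$.

For each vertex at level $t-t_1$, guess its label from the revealed labels in its subtree, breaking ties at random. Given the tree and its labels down to that level, these guesses are wrong independently, with a common probability at most $(1-c)/2$. By adding noise we can make this probability exactly $(1-c)/2$. Since $t-t_1\to\infty$, Theorem 2.3 gives $\liminf\mathbb E(Y_t^\varepsilon)^2\ge\mathbb EX_\infty^2$. Finally, $Y_t^\varepsilon$ is a conditional expectation of $X_t$, so
$$\mathbb E(X_t-Y_t^\varepsilon)^2=\mathbb EX_t^2-\mathbb E(Y_t^\varepsilon)^2\to0. \qquad ∎$$

## 4. The self-avoiding recursion

### 4.1. The neighborhood of the starting vertex

Let $N$ be the number of vertices of degree at least $K$. Changing one edge changes $N$ by at most $2$. The Efron–Stein inequality, applied given $\sigma$, shows that a.a.s.
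$$N=n\Pr(\mathrm{Pois}(d)\ge K)+O(n^{3/4}).$$
The main term is $n^{1-o(1)}$, so $N/\mathbb EN\to1$ in probability.

By symmetry, we may choose $o$ uniformly among these $N$ vertices. Now consider the law in which $o$ is uniform in $V$ and $G$ is conditioned on $\deg(o)\ge K$. Its density with respect to the original law is $N/\mathbb EN$, so the two are at total variation distance $o(1)$. We work with the conditioned law. Replacing $\sigma$ by $\sigma_o\sigma$, we also assume that $\sigma_o=+$.

Put
$$t'=\Big\lfloor\frac{\log n}{10\log(3d)}\Big\rfloor,\qquad c_1=\frac{\log\lambda}{20\log(3d)}<\frac1{20},$$
so that $\lambda^{t'}\ge n^{c_1}$ for large $n$. Let $r=\lfloor\kappa\log n\rfloor$, where the constant $\kappa>0$ is small enough that $d^r\le n^{c_1/4}$.

Let $U$ be the ball of radius $r-1$ around $o$, let $\Gamma$ be the sphere of radius $r$, and put $V'=V\setminus U$. Write $N_t$ for the number of vertices at distance $t$ from $o$, and $M_t$ for the sum of their labels.

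**Lemma 4.1.** *A.a.s., we have $k\le\log n$ and $|\sum_{v\in V'}\sigma_v|\le n^{2/3}$, the edges meeting $U$ form a tree with at most $n^{c_1/2}$ vertices, and*
$$N_r=(1+O(K^{-1/3}))\,kd^{r-1},\qquad M_r=(1+O(K^{-1/3}))\,k\theta^rd^{r-1},\qquad |N_r-dN_{r-1}|\le kd^{r/2}.$$

*Proof.* The labeled ball couples with the Galton–Watson tree outside an event of polynomially small probability [3, Section 9]. The coupling therefore survives conditioning on an event of probability $n^{-o(1)}$.

On the tree, given $k$, both $N_r/d^{r-1}$ and $M_r/(\theta^rd^{r-1})$ are sums of $k$ independent variables of mean one. These variables have bounded variance, because $d>1$ and $\lambda>1$. Also $\mathbb E(N_r-dN_{r-1})^2=kd^{r-1}$. The claims follow from the inequalities of Markov and Chebyshev. ∎

For the rest of this section, we condition on $o$, on $\sigma$, and on all edges and non-edges meeting $U$, and we assume the conclusions of Lemma 4.1. The edges inside $V'$ remain independent, with means $p_{uw}$. For every $w$,
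$$\sum_{u\in V'}p_{uw}\le d(1+n^{-1/3}). \tag{4.1}$$
We take $n$ large enough that $q_t\ge\lambda^t/n$.

Next we define drifts $\beta_t^s$ and reference measures $\nu_t^s$, all of which are now deterministic. Let $\omega_t=\operatorname{atanh}(\theta^t)$, so that $f(\omega_t)=\omega_{t+1}$. Put $\beta_0=0$ and
$$\beta_t^\pm=\beta_t=-d\theta^tN_{t-1}/n\qquad(1\le t\le r).$$
These numbers have absolute value at most $n^{-0.9}$. Put
$$\nu_t^s=\delta_{\beta_t}\quad(t<r),\qquad \nu_r^s=\delta_{\beta_r}+\frac{N_r+sM_r}{n}\,\delta_{\omega_r}.$$
For $t\ge r$, put $\beta^s_{t+1}=\beta^s(\nu_t)$ and $\nu_{t+1}=\mathcal T\nu_t$.

**Lemma 4.2.** *For $r\le t\le T$ we have $[\nu_t-\mu_t]_1\le C^{L+1}K^{-1/3}q_t$. In particular, $[\nu_t]_1\le Cq_t$ and $|\beta^s_{t+1}|\le C\min\{1,q_t\}$.*

*Proof.* By Lemma 4.1,
$$m_1(\nu_r^s)=\frac{\theta^r(N_r-dN_{r-1}+sM_r)}n+O(n^{-2})=(s+O(K^{-1/3}))\,q_r .$$
Similarly, $m_2(\nu_r^s)=(1+O(K^{-1/3}))q_r$, and the higher moments are $O(n^{-c}q_r)$. The first two moments of $\mathcal A^r\mu_0$ are $sq_r$ and $q_r$, and its higher moments are at most $|\theta|^rq_r$ in absolute value. Lemma 3.3 therefore gives $[\nu_r-\mu_r]_1\le CK^{-1/3}q_r$. Now apply (3.2) and Lemma 3.2, noting that $C^{L+1}K^{-1/3}\to0$. ∎

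### 4.2. The recursion and its influences

For $u\in V'$, put $\beta_t(u)=\beta_t^{\sigma_u}+\omega_r1_{\{t=r,\ u\in\Gamma\}}$. For $S\subset V'$ and $u\in V'\setminus S$, define $\xi_S^0(u)=0$ and
$$\xi_S^{t+1}(u)=\beta_{t+1}(u)+\sum_{w\in V'\setminus(S\cup u)}(A_{uw}-p_{uw})\,f\big(\xi^t_{S\cup u}(w)\big). \tag{4.2}$$
We omit braces around single vertices, and omit $S$ when it is empty. By induction, $\xi_S^t(u)$ depends only on the edges inside $V'\setminus S$. Hence, given the edges not meeting $u$, the terms of the sum in (4.2) are independent and centered.

Define
$$\alpha_t(u)=\max_S\mathbb E\,\xi^t_S(u)^2,\qquad \iota_t(u,v)=\max_S\mathbb E\big(\xi_S^t(u)-\xi^t_{S\cup v}(u)\big)^2,$$
where $S$ avoids the vertices named. Put
$$\bar\alpha_t=\frac1n\sum_u\alpha_t(u),\qquad \bar\iota_t=\frac1{n^2}\sum_{u\ne v}\iota_t(u,v),\qquad \zeta_t=(\bar\iota_t+\bar\alpha_t/n)^{1/2}.$$

**Lemma 4.3.** *For $t\le T$ we have $\bar\alpha_t\le C(t+1)q_t$ and $\zeta_t\le n^{-c}q_t$. For $t<r$ we have $\bar\alpha_t\le n^{-1.7}$. For $t\le t'$ we have $\frac1n\sum_u\max_S\mathbb E|\xi_S^t(u)|\le Cn^{-0.8}$.*

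*Proof.* Since $|f'|\le|\theta|$ and the terms in (4.2) are orthogonal,
$$\alpha_{t+1}(u)\le\theta^2\sum_wp_{uw}\alpha_t(w)+\beta_{t+1}(u)^2,$$
$$\iota_{t+1}(u,v)\le\theta^2\sum_{w\ne v}p_{uw}\iota_t(w,v)+\theta^2p_{uv}\alpha_t(v).$$
Write $\lambda'=\lambda(1+n^{-1/3})$. By (4.1),
$$\bar\alpha_{t+1}\le\lambda'\bar\alpha_t+\frac1n\sum_u\beta_{t+1}(u)^2,\qquad \bar\iota_{t+1}\le\lambda'(\bar\iota_t+\bar\alpha_t/n).$$
The average of $\beta_t(u)^2$ is at most $Cq_t$ for every $t$, and at most $n^{-1.8}$ for $t<r$. This gives both bounds on $\bar\alpha_t$.

For $t<r$, it also gives $\zeta_t\le2n^{-1.3}\le2n^{-0.3}q_t$. For $t\ge r$, it gives
$$\zeta_t\le CT\sqrt{q_t/n}\le CT\lambda^{-r/2}q_t .$$
This proves the bound on $\zeta_t$.

For the last claim, take absolute values in (4.2). When $t\le t'$, the average of $|\beta_t(u)|$ is at most $Cn^{-0.9}$. So in each step the average in question is multiplied by at most $2d(1+n^{-1/3})$ and increased by at most $Cn^{-0.9}$. Since $(3d)^{t'}\le n^{0.1}$, the claim follows. ∎

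### 4.3. The empirical distribution

Let
$$\hat\nu_t^s=\frac2n\sum_{u\in V':\ \sigma_u=s}\delta_{\xi^t(u)} .$$
The total mass of this measure is a number $w_s=1+O(n^{-1/3})$.

**Proposition 4.4.** *A.a.s., $[\hat\nu_t-\nu_t]_1\le n^{-c}q_t$ for all $t\le T$.*

*Proof.* Let $\varphi=\tanh^j$. This function is bounded by $1$ on the strip $|\operatorname{Im}h|<\pi/4$, so its first two derivatives on the real line are bounded uniformly in $j$. Let $\mathbb E_u$ denote expectation over the edges meeting $u$.

*Fluctuations.* Put
$$\chi_u=(1-\mathbb E_u)\varphi(\xi^t(u)),\qquad \chi_u^v=(1-\mathbb E_u)\varphi(\xi_v^t(u)).$$
Both variables are annihilated by $\mathbb E_u$, and $\chi_u^v$ does not depend on the edges meeting $v$. Hence, for $u\ne v$,
$$\mathbb E\chi_u\chi_v=\mathbb E(\chi_u-\chi_u^v)(\chi_v-\chi_v^u)\le C\big(\iota_t(u,v)+\iota_t(v,u)\big).$$
Also $\mathbb E\chi_u^2\le C\alpha_t(u)$. It follows that
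$$\mathbb E\Big|m_j(\hat\nu_t^s)-\frac2n\sum_{\sigma_u=s}\mathbb E_u\varphi(\xi^t(u))\Big|\le C\zeta_t. \tag{4.3}$$

*Times $t\le r$.* The case $t=0$ is trivial. For $1\le t\le r$, a Taylor expansion shows that $\mathbb E_u\varphi(\xi^t(u))$ is within $C\bar\alpha_{t-1}\le Cn^{-1.7}$ of $\varphi(\beta_t(u))$ in $L^1$. Moreover,
$$\frac2n\sum_{\sigma_u=s}\varphi(\beta_t(u))=m_j(\nu_t^s)+O(n^{-1/3}|\beta_t|),$$
and this error is $O(n^{-1.2})$. Summing over $j$ with weights $\vartheta^j$ gives $\mathbb E[\hat\nu_t-\nu_t]_1\le n^{-c}q_t$.

*Later times.* Let $t\ge r$, and consider $\mathbb E_u\varphi(\xi^{t+1}(u))$. We make two changes in (4.2). First, replace each $A_{uw}$ by an independent $\mathrm{Pois}(p_{uw})$ variable. The two can be coupled with $L^1$ distance at most $p_{uw}^2$, so this changes the expectation by at most $C\sqrt{\bar\alpha_t}/n$ in $L^1$.

Second, with the Poisson variables independent of $G$, replace $\xi_u^t(w)$ by $\xi^t(w)$ and add a term for $w=u$. The mean square of this change is at most
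$$\frac Cn\Big(\sum_{w\ne u}\iota_t(w,u)+\alpha_t(u)\Big).$$
After both changes, the sum has conditional law $P(\beta^s_{t+1},\hat\nu_t^{[s]})$, where $s=\sigma_u$. Averaging over $u$ and using (4.3), we obtain
$$\mathbb E\big[\hat\nu^s_{t+1}-w_sP(\beta^s_{t+1},\hat\nu_t^{[s]})\big]_1\le C(\zeta_t+\zeta_{t+1}). \tag{4.4}$$
By Markov's inequality and Lemma 4.3, a.a.s. these errors, and those at times $t\le r$, are all at most $n^{-c}q_t$.

Now $\nu^s_{t+1}=P(\beta^s_{t+1},\nu_t^{[s]})$, with the same drift as in (4.4). Put $D_t=[\hat\nu_t-\nu_t]_2$. Whenever $D_t\le q_t$, Lemmas 3.1 and 4.2 give
$$D_{t+1}\le\lambda\big(1+C\min\{1,\sqrt{q_t}\}\big)D_t+n^{-c}q_{t+1}.$$
Since $C^L=n^{o(1)}$, Lemma 3.2 yields $D_t\le n^{-c}q_t$. Finally, Lemma 3.1 and (3.1) show that the first moments at time $t+1$ differ by at most $CD_t+n^{-c}q_{t+1}$. ∎

### 4.4. An approximate orbit

Define $\hat h^t$, indexed by $\mathcal I$, as follows.

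- For $u\in V'$, put $\hat h^t_u=\xi^t(u)$. Put $\hat h^t_{u\to v}=\xi^t_v(u)$ for each neighbor $v\in V'$.
- For $u\in U$ at distance $t$ from $o$, put $\hat h^t_u=\omega_t$. Put $\hat h^t_{u\to v}=\omega_t$ for each child $v$ of $u$.
- All remaining entries are zero.

In particular, $\hat h^0=h^0$.

**Proposition 4.5.** *A.a.s., for all $1\le t\le T$,*
$$\|\Phi(\hat h^{t-1})-\hat h^t\|\le n^{1/2-c}q_t\qquad\text{and}\qquad\|\hat h^t\|^2\le\sqrt n+\Lambda nq_t .$$

*Proof.* The variable $\xi_v^t(u)$ is independent of $A_{uv}$. So the entries in the first item have an expected sum of squares at most $Cn\bar\alpha_t$. The second bound follows from Markov's inequality.

For the first bound, we estimate $\Phi(\hat h^t)-\hat h^{t+1}$. A.a.s., all degrees are at most $\log n$ and $|\mathcal I|\le Cn$.

*Entries inside $V'$.* For an edge $u\to v$ with $u,v\in V'$, the difference is the sum of four terms:
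$$\sum_{w\ne u,v}(A_{uw}-p_{uw})\big[f(\xi_u^t(w))-f(\xi^t_{u\cup v}(w))\big],\qquad -p_{uv}f(\xi_u^t(v)),$$
$$\sum_{w\ne u}p_{uw}f(\xi^t_u(w))-\sum_wp_{uw}f(\xi^t(w)),\qquad d\int f\,\mathrm d\hat\nu_t^{[\sigma_u]}-H(\hat h^t)-\beta^{\sigma_u}_{t+1}.$$
Here $w$ ranges over $V'$. For a vertex entry $u\in V'$, only the last two terms appear.

The first two terms are independent of $A_{uv}$. The expected sum of their squares over all edges is therefore at most $Cn\zeta_t^2$.

The third term depends only on $u$. By the Cauchy–Schwarz inequality, the expected sum of its squares over $u$ is at most $Cn\zeta_t^2$. Each $u$ accounts for at most $1+\log n$ entries.

For the fourth term, note that
$$H(\hat h^t)=d\theta\,\frac{m_1(\hat\nu_t^+)+m_1(\hat\nu_t^-)}2+1_{\{t<r\}}\frac{d\theta^{t+1}N_t}n .$$
When $t\ge r$, the fourth term equals $\beta^{\sigma_u}(\hat\nu_t-\nu_t)$. When $t<r$, it equals $\beta^{\sigma_u}(\hat\nu_t)$, and $\beta^{\sigma_u}(\nu_t)=d(f-\theta\tanh)(\beta_t)=O(n^{-2.7})$. In both cases, Proposition 4.4 bounds it by $n^{-c}q_t$.

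Lemma 4.3 and Markov's inequality now give the required bound for all these entries.

*Entries meeting $U$.* There are at most $3n^{c_1/2}$ remaining entries. For a vertex of $U$, or an edge out of such a vertex, the difference is $-H(\hat h^t)$. For the edge from $u\in\Gamma$ to its parent, it is $Q_u-H(\hat h^t)$, where
$$Q_u=\sum_{w\in V'}A_{uw}f(\xi_u^t(w)).$$
We have $|H(\hat h^t)|\le Cn^{0.1}q_t$, so the terms $H(\hat h^t)$ have total norm at most $n^{0.2}q_t$.

If $t\le t'$, the last part of Lemma 4.3 gives
$$\mathbb E\sum_{u\in\Gamma}|Q_u|\le Cn^{c_1/2-0.8}\le n^{-0.2}\sqrt n\,q_t .$$
If $t>t'$, then $nq_t\ge n^{c_1}$, and so
$$\mathbb E\sum_{u\in\Gamma}Q_u^2\le Cn^{c_1/2}\bar\alpha_t\le\Lambda n^{-c_1/2}\,nq_t^2 .$$
One more application of Markov's inequality completes the proof. ∎

## 5. Stability of belief propagation

Define matrices $B$ and $R$ on $\mathbb R^{\mathcal I}$ by
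$$(Bx)_{u\to v}=\sum_{w\sim u,\ w\ne v}x_{w\to u},\qquad (Bx)_u=\sum_{w\sim u}x_{w\to u},\qquad Rx=d\,\bar x\,\mathbf 1,$$
where $\bar x=\frac1n\sum_{v\in V}x_v$. Put $W=B-R$.

Both $f'(h)/\theta$ and $\tanh'(h)$ lie in $[0,1]$ and are at least $1-h^2$. The mean value theorem therefore gives, for any $h,h'\in\mathbb R^{\mathcal I}$,
$$\Phi(h)-\Phi(h')=\theta WD(h-h'),\qquad \operatorname{tr}(I-D)\le\|h\|^2+\|h'\|^2, \tag{5.1}$$
where $D$ is diagonal with entries in $[0,1]$.

The matrix $D$ depends on the graph in a way that we do not control. The next proposition is therefore uniform over all choices of $D$.

**Proposition 5.1.** *There is $\kappa_0>0$ such that, for any fixed $\gamma,\eta>0$, the following hold a.a.s. for all diagonal matrices $D_1,D_2,\dots$ with entries in $[0,1]$.*

1. *If $m\le\kappa_0\log n$, then $\|WD_m\cdots WD_1\|\le\Lambda(4d)^m$.*
2. *If $m\le2\log_\lambda n$ and $\operatorname{tr}(I-D_i)\le n^{1-\gamma}$ for all $i$, then $|\theta|^m\|WD_m\cdots WD_1\|\le n^\eta\lambda^m$.*

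Let $z_j=B^j\mathbf 1$ and $y_j=(B^{\mathsf T})^j\mathbf 1_V$, so that $\overline{B^jx}=\langle y_j,x\rangle/n$. We need the following facts from [3]. Their derivation is recalled in the Appendix.

**Lemma 5.2.** *There are $\kappa_0,c_2>0$ with $(4d)^{\kappa_0\log n}\le n^{c_2}$ such that, a.a.s., for all $j\le\kappa_0\log n$:*

1. *the row and column sums of $B^j$ are at most $\Lambda d^j$;*
2. *$|\bar z_j-d^j|\le n^{-c_2}$;*
3. *$\|z_{j+1}-dz_j\|$ and $\|y_{j+1}-dy_j\|$ are at most $\Lambda d^{j/2}\sqrt n$.*

*Moreover, for each fixed $\kappa'\in(0,\kappa_0]$ and $\ell=\lfloor\kappa'\log n\rfloor$, a.a.s.*
$$\|B^\ell x\|\le\Lambda|d\theta|^\ell\|x\|\qquad\text{for all $x$ with }\overline{B^\ell x}=0. \tag{5.2}$$

*Proof of Proposition 5.1.* Expand $(B+R)^j$ into words in $B$ and $R$. A word with $i\ge1$ factors $R$ has the form
$$\frac{d^i}n\,\bar z_{j_1}\cdots\bar z_{j_{i-1}}\,z_{j_0}y_{j_i}^{\mathsf T}.$$
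Its entries are at most $\Lambda(2d)^j/n$. Hence, for $j\le\kappa_0\log n$,
$$\text{all entries of }(B+R)^j-B^j\text{ are at most }\Lambda(4d)^j/n. \tag{5.3}$$
Also $\|B^j\|\le\Lambda d^j$, by the bound on row and column sums. Since $|W|\le B+R$ entrywise, part 1 follows.

We prove part 2 in three steps. Let $\ell=\lfloor\kappa'\log n\rfloor$, with $\kappa'\le\kappa_0$ so small that $(4d)^\ell\le n^{\min\{\gamma,\eta\}/4}$.

*The unperturbed product.* We have $W\mathbf 1=z_1-dz_0$ and
$$W(z_j-dz_{j-1})=z_{j+1}-dz_j-d(\bar z_j-d\bar z_{j-1})\mathbf 1 .$$
By Lemma 5.2 and part 1, the terms proportional to $\mathbf 1$ contribute at most $\Lambda\sqrt n$ in total. So $\|W^j\mathbf 1\|\le\Lambda d^{j/2}\sqrt n$ for $j\le\ell$.

Given $x$, write $x=x'+\alpha\mathbf 1$ with $\alpha=\overline{B^\ell x}/\bar z_\ell$. Then $|\alpha|\le\Lambda\|x\|/\sqrt n$ and $\overline{B^\ell x'}=0$. For $j\le\ell$, Lemma 5.2(3) gives
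$$|\overline{B^jx'}|=\frac1n\big|\langle y_j-d^{j-\ell}y_\ell,x'\rangle\big|\le\Lambda d^{j/2}\|x\|/\sqrt n .$$
We now use the identity
$$W^\ell x'=B^\ell x'-d\sum_{j<\ell}\overline{B^jx'}\;W^{\ell-1-j}\mathbf 1 .$$
Together with (5.2) and $\sqrt d<|d\theta|$, it yields
$$\|W^\ell\|\le\Lambda|d\theta|^\ell. \tag{5.4}$$

*Small sets.* The same decomposition of $x$ shows that $B^\ell-z_\ell y_\ell^{\mathsf T}/(n\bar z_\ell)$ has norm at most $\Lambda|d\theta|^\ell$. The matrix subtracted here has entries at most $\Lambda d^\ell/n$.

Fix $\eta'>0$. Apply this observation with $\ell$ replaced by each point of a sufficiently fine finite grid of multiples of $\log n$. For a general $j\le\ell$, let $j'$ be the largest grid point not exceeding $j$, or zero if there is none, and write $B^j=B^{j-j'}B^{j'}$. Using also (5.3), we find that a.a.s., for all $j\le\ell$,
$$(B+R)^j=F_j+F_j',\qquad \|F_j\|\le n^{\eta'}|d\theta|^j,$$
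where the entries of $F_j'$ are at most $\Lambda(4d)^j/n$ in absolute value.

Let $E=I-D$, with $\operatorname{tr}E\le n^{1-\gamma}$. The Frobenius norms of $F_j'E^{1/2}$ and $E^{1/2}F_j'$ are at most $\Lambda(4d)^\ell n^{-\gamma/2}\le1$. Therefore
$$\|(B+R)^jE^{1/2}\|,\ \|E^{1/2}(B+R)^j\|\le2n^{\eta'}|d\theta|^j. \tag{5.5}$$

*The perturbed product.* Write $E_i=I-D_i$. Telescoping gives the entrywise bound
$$|WD_\ell\cdots WD_1-W^\ell|\le\sum_{i=1}^\ell(B+R)^{\ell-i+1}E_i(B+R)^{i-1}.$$
By (5.4) and (5.5), it follows that $\|WD_\ell\cdots WD_1\|\le n^{3\eta'}|d\theta|^\ell$.

A product of length $m\le2\log_\lambda n$ consists of at most $C/\kappa'$ such blocks and one shorter block. By part 1, the shorter block has norm at most $n^{\eta/2}$. Choose $\eta'$ so that $3C\eta'/\kappa'\le\eta/2$. Since $|\theta|\cdot|d\theta|=\lambda$, part 2 follows. ∎

## 6. From the approximate orbit to the algorithm

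*Proof of Theorem 2.5.* Let $c$ be the constant in Proposition 4.5, and put $\eta=c/4$. Choose $\gamma\in(0,1/4)$ so small that
$$3\gamma\log_\lambda n\le\kappa_0\log n\qquad\text{and}\qquad(4d)^{3\gamma\log_\lambda n}\le n^{c/4}.$$
Proposition 5.1 concerns only the graph. By Section 4.1, it also holds a.a.s. under the conditioned law. We work on the event where the conclusions of Propositions 4.4, 4.5 and 5.1 all hold.

Put $e^t=h^t-\hat h^t$ for $t\ge1$, and $\epsilon^t=\Phi(\hat h^{t-1})-\hat h^t$. Then $e^1=\epsilon^1$, and (5.1) gives
$$e^{t+1}=\theta WD_te^t+\epsilon^{t+1},\qquad\|\epsilon^t\|\le n^{1/2-c}q_t .$$

Let $t_2$ be the last time with $q_t\le n^{-2\gamma}$. We claim that
$$\|e^t\|\le Tn^{1/2+\eta-c}q_t\qquad(1\le t\le t_2). \tag{6.1}$$
Suppose that this holds at all times before $t$. Then (5.1) and the bound on $\|\hat h^i\|$ give $\operatorname{tr}(I-D_i)\le n^{1-\gamma}$ for all $i<t$. By Proposition 5.1(2),
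$$\|e^t\|\le\sum_{i\le t}n^\eta\lambda^{t-i}\,n^{1/2-c}q_i .$$
Since $\lambda^{t-i}q_i=q_t$, this proves (6.1).

At most $3\gamma\log_\lambda n$ steps remain after time $t_2$, and $q_t\le\lambda^L=n^{o(1)}$ throughout. Proposition 5.1(1) therefore gives
$$\max_{1\le t\le T}\|h^t-\hat h^t\|\le n^{1/2-c/2+o(1)}=o(\sqrt n). \tag{6.2}$$

By Proposition 4.4 and Lemma 4.2, $\max_{t\le T}[\hat\nu_t-\mu_t]_1\to0$. Here we use $C^{L+1}K^{-1/3}\lambda^L\to0$, and the fact that both $[\nu_t]_1$ and $[\mu_t]_1$ tend to zero for $t<r$.

Since $|U|=o(n)$ and $w_\pm\to1$, this and (6.2) prove the theorem for polynomials $\varphi$. The general case follows by uniform approximation. ∎

*Proof of Theorem 2.4.* Put $x_v=\sigma_o\sigma_v\tanh h_v^T$. We have $q_T\ge\lambda^{L-1}\to\infty$. By Theorem 2.5 and Lemma 3.3, the empirical law of $(x_v)$ converges in probability to the law of $\sigma_\rho X_\infty$. In particular,
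$$\frac1n\sum_v\mathbb E(\sigma_o\sigma_v-\tanh h_v^T)^2\to1-\mathbb EX_\infty^2 .$$
The vertex $o$ is a function of $G$. For fixed $R$, it is a.a.s. at distance at least $R$ from all but $o(n)$ vertices. Theorem 2.2, with $R\to\infty$, therefore gives
$$\liminf_n\frac1n\sum_v\mathbb E\big(\sigma_o\sigma_v-\mathbb E[\sigma_o\sigma_v\mid G]\big)^2\ge1-\mathbb EX_\infty^2 .$$
The first of these averages exceeds the second by exactly $\frac1n\sum_v\mathbb E(\tanh h_v^T-\mathbb E[\sigma_o\sigma_v\mid G])^2$. This proves the first claim.

For the second claim we must allow for the atom of $X_\infty$ at zero. Choose $\eta>0$ that is not an atom of $|X_\infty|$. Let $A_+$ be the fraction of vertices at which Algorithm 1 outputs $\sigma_o\sigma_v$. Let $A_-$ be the same fraction after reversing the output wherever $|\tanh h_v^T|\le\eta$. Then
$$\frac{A_++A_-}2\to\Pr(\sigma_\rho X_\infty>\eta)+\frac12\Pr(|X_\infty|\le\eta)=\frac12+\frac12\mathbb E\big[|X_\infty|1_{\{|X_\infty|>\eta\}}\big].$$
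This limit is at least $p_T(a,b)-\eta/2$. Both labelings are functions of $G$, so by Theorem 2.2 each of $A_+$ and $A_-$ is a.a.s. at most $p_T(a,b)+o(1)$. Hence, a.a.s.,
$$p_T(a,b)-\eta-o(1)\le A_+\le p_T(a,b)+o(1).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix: Proof of Lemma 5.2

Condition on $\sigma$, whose class proportions are a.a.s. within $n^{-1/3}$ of $1/2$. For small $\kappa_0$, the following facts are proved in [3, Section 9].

- A.a.s., every ball of radius $j\le\kappa_0\log n+2$ has at most $\Lambda d^j$ vertices and contains at most one cycle.
- Balls of such a radius around one or two given vertices, or around a given edge, couple with independent $\mathrm{Pois}(d)$ Galton–Watson trees outside an event of probability $n^{-c}$. The exponent $c$ does not decrease when $\kappa_0$ is reduced.

The entries of $B^j$ count nonbacktracking walks, so the first fact gives part 1.

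Under the coupling, an entry of $z_j$ is the size of the $j$th generation of a tree. This size has mean $d^j$ and second moment $O(d^{2j})$, and the corresponding entry of $z_{j+1}-dz_j$ has second moment $d^{j+1}$. Where the coupling fails, we use part 1. Chebyshev's inequality with the two-vertex coupling then gives part 2, and Markov's inequality gives the bound on $z_{j+1}-dz_j$.

For $j\ge1$, we have $y_j(w\to u)=z_{j-1}(u\to w)$, and $y_j$ vanishes on $V$. This gives the bound on $y_{j+1}-dy_j$; the case $j=0$ is immediate.

It remains to prove (5.2). Let $B_0$ be the restriction of $B$ to the directed edges, which is the nonbacktracking matrix. Let $\ell'\sim\kappa'\log n$. For $\lambda>1$, Propositions 19 and 20 of [3] (arXiv numbering) provide, a.a.s., unit vectors $\psi_1,\psi_2$ with $\psi_1\propto(B_0^{\mathsf T})^{\ell'}\mathbf 1$ and
$$\|B_0^{\ell'}\psi_1\|\le Cd^{\ell'},\qquad\|B_0^{\ell'}\psi_2\|\le C|d\theta|^{\ell'},\qquad|\langle\psi_1,\psi_2\rangle|\le\Lambda d^{3\ell'/2}n^{-c},$$
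such that $\|B_0^{\ell'}x\|\le\Lambda d^{\ell'/2}\|x\|$ for every $x$ orthogonal to both. For small $\kappa_0$, it follows that $\|B_0^{\ell'}x\|\le\Lambda|d\theta|^{\ell'}\|x\|$ for every $x$ orthogonal to $\psi_1$.

Take $\ell'=\ell-1$, and let $x_0$ be the restriction of $x\in\mathbb R^{\mathcal I}$ to the edges. Then $n\,\overline{B^\ell x}=\langle\mathbf 1,B_0^{\ell-1}x_0\rangle$ and $\|B^\ell x\|\le\Lambda\|B_0^{\ell-1}x_0\|$. This proves (5.2). ∎
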